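\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AM}{\mathcal{A}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\frob}[1]{\|#1\|_{\mathrm F}}
\newcommand{\Lt}[1]{\|#1\|_{L^2}}
\newcommand{\vecc}{\operatorname{vec}}
\newcommand{\sign}{\operatorname{sign}}

\title{Sample-Optimal Local Recovery of ReLU Networks\\ via Alternating Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jagatap and Hegde proposed to train a ReLU network by alternating between its activation patterns and a least-squares fit. For $k$ hidden neurons and Gaussian inputs in dimension $d$, their local convergence guarantee uses $\widetilde O(dk^2)$ samples. We show that for well-conditioned networks the same algorithm needs only $n=O(dk)$ samples, which is optimal. It recovers the weights exactly in $O(\log n)$ iterations, without resampling, from every point of a Frobenius ball whose radius does not depend on $d$ or $k$. Up to logarithmic factors, the result holds for all networks whose neurons are separated by a constant angle, even when $k>d$. With an added singular value clipping step and $\widetilde O(dk)$ samples, the basin grows to a ball of constant radius in the spectral norm. As a consequence, a residual network whose weights have spectral norm below an absolute constant is recovered exactly from the identity initialization with a nearly optimal number of samples.
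\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Motivation}
A 1-hidden layer ReLU network becomes linear in its weights once we know which neurons are active on which samples. The alternating minimization (AM) algorithm of Jagatap and Hegde \cite{JH} reads these activation patterns off the current weights, solves the resulting least-squares problem, and repeats. Their Theorem~1 asserts linear convergence to a teacher $W^*\in\R^{d\times k}$ from $n>Cdk^2\log k$ Gaussian samples, when the initial error is at most $\delta_1\frob{W^*}$.

Two questions remain. The first concerns the sample size, which exceeds the number of unknowns by a factor of more than $k$. The second concerns the basin. Let $s_1\ge\dots\ge s_k$ be the singular values of $W^*$, and put $\kappa=s_1/s_k$ and $\chi=\prod_q(s_q/s_k)$. The proof in \cite{JH} rests on their Lemma~2, which assumes
\begin{equation}\label{eq:old}
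n\ge dk^2\,\mathrm{poly}(\log d,\kappa,\chi),\qquad \|W-W^*\|_2\lesssim \frac{\|W^*\|_2}{k^2\kappa^5\chi^2}.
\end{equation}
This radius shrinks with the width. Moreover, \eqref{eq:old} requires $k\le d$, and $\chi$ can be exponential in $k$ when $\kappa=2$.

\paragraph{Our contributions}
We address both questions. Write $\mu$ for the smallest norm of a teacher neuron.
\begin{enumerate}
\item \emph{Optimal sample size} (Theorem~\ref{thm:main}). For bounded $\kappa$, the unmodified algorithm recovers $W^*$ exactly from $O(dk)$ samples whenever $\frob{W^0-W^*}\le c\mu$. The same holds for random teachers of any polynomial width. If we assume only that the neurons are separated by an angle $\alpha$, then $\widetilde O(dk/\alpha^3)$ samples and radius $\widetilde\Omega(\alpha^3\mu)$ suffice.
\item \emph{A spectral basin} (Theorem~\ref{thm:spectral}). For bounded $\kappa$ and $\widetilde O(dk)$ samples, an AM step halves the error everywhere on the ball $\|W-W^*\|_2\le c\mu$. This ball contains points at distance of order $\frob{W^*}$. Clipping singular values keeps the iterates inside it, which gives an end-to-end guarantee for residual networks (Corollary~\ref{cor:resnet}).
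\item \emph{Optimality} (Propositions~\ref{prop:basin} and~\ref{prop:samples}). Exact recovery is impossible for $n<dk$. For orthonormal teachers both radii are optimal up to a constant factor. In particular, the full Frobenius ball of radius $\delta_1\frob{W^*}$ is not a basin for any $\delta_1$ independent of $k$.
\end{enumerate}

\paragraph{Techniques}
The error of an AM step comes from samples on which some neuron has the wrong activation. Adding these errors neuron by neuron loses powers of $k$. However, two separated neurons are seldom wrong on the same sample. We bound the overlap of their errors uniformly, with an additive term of order $d/n$ and no logarithm, by dominating the error indicators with convex functions that can be controlled on a net of constant mesh. Summing over pairs gives the term $dk/n$.

The least-squares problem is well conditioned because the high-degree Hermite components of different neurons are nearly orthogonal. High-degree Hermite test functions were used to distinguish separated neurons in \cite{ZGJ}. We transfer the population bound to the sample by the small-ball method \cite{KM}.

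In the spectral ball, the errors have a large common mean. A related obstruction appears as the potential function of \cite{LY}. We show that least squares absorbs this mean through a small rescaling of the neurons. The remainder is controlled by a comparison of empirical and population norms. We prove this comparison by Maurey sampling, following the margin argument of \cite{SFBL}; it is close in spirit to \cite{RV,SST}.

\begin{table}[t]
\centering
\caption{Local guarantees for a teacher with orthonormal neurons. Here $\Delta=W^0-W^*$.}\label{tab:compare}
\medskip
\begin{tabular}{|l|l|l|l|l|}
\hline
Algorithm & Paper & Samples & Basin & Convergence\\
\hline
GD & \cite{ZYWG} & $\widetilde O(dk^{10})$ & $\frob{\Delta}\le c/k^2$ & linear, to an error floor\\
SGD ($k=d$) & \cite{LY} & fresh at every step & $\|\Delta\|_2\le c$ & sublinear\\
AM & \cite{JH}, under \eqref{eq:old} & $\widetilde O(dk^2)$ & $\|\Delta\|_2\le c/k^2$ & linear\\
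\hline
AM & Theorem~\ref{thm:main} & $O(dk)$ & $\frob{\Delta}\le c$ & exact in $O(\log n)$ steps\\
Clipped AM & Theorem~\ref{thm:spectral} & $O(dk\log^4(dk))$ & $\|\Delta\|_2\le c$ & exact in $O(\log n)$ steps\\
\hline
\end{tabular}
\end{table}

\paragraph{Comparison with prior work}
For one neuron, $O(d)$ samples suffice for gradient descent (GD) \cite{Sol}. For $k$ neurons, Zhong et al.\ \cite{Zhong} proved the local Hessian bound behind \eqref{eq:old}, and Zhang et al.\ \cite{ZYWG} analyzed GD for ReLU networks without resampling. Li and Yuan \cite{LY} obtained a spectral basin around the identity for stochastic gradient descent (SGD) on the population loss. Table~\ref{tab:compare} summarizes these rates. Zhou, Ge and Jin \cite{ZGJ} allow separated teachers and over-parameterized students, with fresh batches of size polynomial in $d$, $k$ and the inverse accuracy.

Other work treats different models or algorithms. Wang et al.\ \cite{WHCP} study recovery of planted networks by convex programs. Grohs and Tr\"odler \cite{GT} prove local convergence of Gauss--Newton for $\tanh$ networks from a number of samples linear in the number of parameters. AM has also been analyzed for max-affine regression \cite{GPGR} and for mixed linear regression \cite{GR}, where it converges superlinearly.

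Positive combinations of ReLUs were recently shown to be learnable in polynomial time \cite{Zheng,DDWZ}. Those algorithms need no initialization, and they bound the prediction error using polynomially many samples, so their guarantees and ours are incomparable. We know of no earlier result giving exact recovery of a ReLU network from $O(dk)$ samples in a basin whose radius is independent of $d$ and $k$.

\paragraph{Paper organization}
Section~\ref{sec:model} describes the model. Section~\ref{sec:alg} states and proves the two theorems, and then turns to initialization and lower bounds. Section~\ref{sec:disc} lists open questions. The lemmas are proved in Appendix~\ref{app}.

\section{Mathematical model}\label{sec:model}

\paragraph{Notation}
The letters $c,C$ denote positive absolute constants that may change from line to line. Numbered constants are fixed. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_2$, $\frob{\cdot}$ for the spectral and Frobenius norms of a matrix. The columns of $W\in\R^{d\times k}$ are $w_1,\dots,w_k$. We put $\hat w=w/\|w\|$, $\hat W=[\hat w_1\cdots\hat w_k]$ and
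\[
\mu(W)=\min_q\|w_q\|,\qquad \Lambda(W)=\|\hat W\|_2\ge1 .
\]
The inputs $x_1,\dots,x_n$ are independent with law $P=\mathcal N(0,I_d)$, where $d\ge2$. (The scaling of the inputs in \cite{JH} does not affect the iterates.) Their empirical measure is $P_n$. The norms of $L^2(P)$ and $L^2(P_n)$ are $\Lt{\cdot}$ and $\|\cdot\|_n$. We fix a failure probability $\delta\in(0,1/2)$ and set
\[
D=d+\log(kn/\delta).
\]

\paragraph{One-hidden layer ReLU network}
Let $\sigma(t)=\max(t,0)$, and let $a_1,\dots,a_k\in\{\pm1\}$ be known output signs. The model of \cite{JH} has all $a_q=1$. Define the network and its linearization by
\[
f_W(x)=\sum_{q=1}^k a_q\sigma(w_q^\top x),\qquad g_{W,V}(x)=\sum_{q=1}^k a_q\one{w_q^\top x\ge0}\,v_q^\top x .
\]
The labels are $y_i=f_{W^*}(x_i)$ for a fixed teacher $W^*$. We abbreviate $\mu=\mu(W^*)$ and $\Lambda=\Lambda(W^*)$. The matrix $B(W)\in\R^{n\times dk}$ is defined by $B(W)\vecc(V)=(g_{W,V}(x_i))_{i\le n}$. The error caused by wrong activations is
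\begin{equation}\label{eq:r}
r_W(x)=f_{W^*}(x)-g_{W,W^*}(x)=\sum_q a_q\big(\one{w_q^{*\top}x\ge0}-\one{w_q^\top x\ge0}\big)\,w_q^{*\top}x .
\end{equation}

\paragraph{Incoherence}
For an integer $m\ge2$, we call a matrix $W$ with nonzero columns \emph{$m$-incoherent} if
\[
\max_p\sum_{q\ne p}|\rho_{pq}|^m\le\frac14,\qquad\text{where }\rho_{pq}=\hat w_p^\top\hat w_q .
\]
This holds for some $m$ as soon as no two columns are collinear. Since $(1-1/m)^m\ge1/4$, it implies
\begin{equation}\label{eq:sep}
|\rho_{pq}|\le 1-1/m\qquad(p\ne q).
\end{equation}
Orthogonal columns give $m=2$. Three further cases are of interest.
\begin{itemize}
\item If $W$ has condition number $\kappa$, the singular values of $\hat W$ lie in $[1/\kappa,\kappa]$. Hence $|\rho_{pq}|\le1-\kappa^{-2}$ for $p\neq q$ and $\sum_q\rho_{pq}^2\le\kappa^2$, so any $m\ge2+\kappa^2\log(4\kappa^2)$ works.
\item If the lines spanned by the columns meet at angles at least $\alpha$, then $|\rho_{pq}|\le e^{-\alpha^2/2}$, so any $m\ge2+2\alpha^{-2}\log(4k)$ works.
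\item If $k\le d^b$ for a fixed $b$ and the directions are independent and uniform, then with high probability all $|\rho_{pq}|=O(\sqrt{(\log d)/d})$. So $m=\lfloor2b\rfloor+2$ works for large $d$.
\end{itemize}

\section{Algorithm and Analysis}\label{sec:alg}

One AM step maps $W$ to $\AM(W)$, where $\vecc\AM(W)=B(W)^\dagger y$ is the least-squares solution of minimum norm. Algorithm~\ref{alg} with $\tau=\infty$ is the algorithm of \cite{JH}. For finite $\tau$, line~4 is the Frobenius projection onto the convex set $\mathcal K=\{W:\|W-W^0\|_2\le\tau\}$. Every iteration uses the same samples.

\begin{algorithm}[h]
\caption{Alternating minimization with optional clipping}\label{alg}
\begin{algorithmic}[1]
\Require samples $(x_i,y_i)_{i\le n}$, start $W^0$, radius $\tau\in(0,\infty]$, number of steps $T$
\For{$t=0,\dots,T-1$}
\State form $B(W^t)$ from the activation patterns of $W^t$, and set $Z\gets\AM(W^t)$
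\State obtain $M$ from $Z-W^0$ by replacing each singular value $s$ with $\min(s,\tau)$
\State $W^{t+1}\gets W^0+M$
\EndFor
\State \Return $W^T$
\end{algorithmic}
\end{algorithm}

\subsection{Algorithmic guarantees}

We number the teacher neurons so that they match those of $W^0$. Both theorems hold uniformly over the basin, so $W^0$ may depend on the data.

\begin{thm}\label{thm:main}
There are absolute constants $c_1,C_1>0$ such that the following holds. Let $W^*$ be $m$-incoherent, and suppose that either
\begin{enumerate}
\item[(a)] $\lambda=e^{-C_1m}$ and $n\ge\lambda^{-2}kD$, or
\item[(b)] $\lambda=m^{-3/2}/C_1$ and $n\ge C_1\lambda^{-1}kD\log(n/\delta)$.
\end{enumerate}
Then, with probability at least $1-\delta$, for every $W$ with $\varepsilon:=\frob{W-W^*}/\mu\le c_1\lambda$, we have $B(W)^\top B(W)\succeq\lambda nI$ and
\begin{equation}\label{eq:main}
\frob{\AM(W)-W^*}\le C\sqrt{\frac{\varepsilon+kD/n}{\lambda}}\;\frob{W-W^*}\le\frac12\frob{W-W^*}.
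\end{equation}
On the same event, Algorithm~\ref{alg} with $\tau=\infty$, started at any such point, satisfies $W^t=W^*$ for all $t\ge C\log(n/\delta)$.
\end{thm}

\begin{proof}
We work on the events of Lemmas~\ref{lem:lower}, \ref{lem:pair} and~\ref{lem:margin}. Put $\Delta=W-W^*$ and $\theta_q=\|\Delta_q\|/\mu$, so that $\sum_q\theta_q^2=\varepsilon^2\le1$. Let $M_q$ be the set of $x$ where $\one{w_q^\top x\ge0}\ne\one{w_q^{*\top}x\ge0}$, and define
\[
S_V(x)=\sum_q\one{x\in M_q}\,|v_q^\top x| .
\]
On $M_q$ we have $|w_q^{*\top}x|\le|\Delta_q^\top x|$. By \eqref{eq:r} and the definition of $g$,
\begin{equation}\label{eq:dom}
|r_W|\le S_\Delta,\qquad |g_{W,V}-g_{W^*,V}|\le S_V .
\end{equation}

To bound $S_V$, we omit the terms with $\Delta_q=0$ or $v_q=0$, which vanish, and introduce
\begin{equation}\label{eq:H}
H_{q,\theta,u}(x)=\big(2|u^\top x|-|\hat w_q^{*\top}x|/\theta\big)_+ .
\end{equation}
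For $x\in M_q$ let $b=\max(|\hat\Delta_q^\top x|,|\hat v_q^\top x|)$. Then $|\hat w_q^{*\top}x|\le\theta_qb$, and so $|\hat v_q^\top x|\le b\le2b-|\hat w_q^{*\top}x|/\theta_q$. Therefore
\[
S_V\le\sum_q\|v_q\|\big(H_{q,\theta_q,\hat\Delta_q}+H_{q,\theta_q,\hat v_q}\big).
\]
Expand the square and apply Lemma~\ref{lem:pair} to each pair of neurons. By Cauchy--Schwarz,
\begin{align*}
\|S_V\|_n^2&\le C\Big[\sum_q\theta_q\|v_q\|^2+\sqrt m\Big(\sum_q\theta_q\|v_q\|\Big)^2+\frac Dn\Big(\sum_q\|v_q\|\Big)^2\Big]\\
&\le C\big(\varepsilon+\sqrt m\,\varepsilon^2+kD/n\big)\frob V^2 .
\end{align*}
Since $\sqrt m\,\varepsilon\le1$, this gives $\|S_V\|_n^2\le\Xi\frob V^2$ for all $V$, with $\Xi=C(\varepsilon+kD/n)$. In both cases (a) and (b), $\Xi\le\lambda/4$ if $c_1$ is small and $C_1$ is large.

Lemma~\ref{lem:lower} and \eqref{eq:dom} now give
\[
\|g_{W,V}\|_n\ge(2\sqrt\lambda-\sqrt\Xi)\frob V\ge\sqrt\lambda\,\frob V ,
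\]
which is the claim about $B(W)$. The labels are the values of $g_{W,W^*}+r_W$, so $\vecc(\AM(W)-W^*)=B(W)^\dagger(r_W(x_i))_{i\le n}$. Hence
\[
\frob{\AM(W)-W^*}\le\|r_W\|_n/\sqrt\lambda\le\sqrt{\Xi/\lambda}\;\frob\Delta ,
\]
which is \eqref{eq:main}.

The iterates therefore stay in the ball, and their error halves at each step. After $O(\log(n/\delta))$ steps, Lemma~\ref{lem:margin} gives $B(W^t)=B(W^*)$. Then $r_{W^t}$ vanishes on the sample, and all later iterates equal $W^*$.
\end{proof}

By \eqref{eq:main}, convergence has order $3/2$ while $\varepsilon\ge kD/n$, as in \cite{GR}. If $k\le d$, we may take $m$ with $m^{3/2}\le C\kappa^4$, and $\mu\ge s_k$. So, up to an absolute constant in the radius, the basin in case (b) contains the ball in \eqref{eq:old}.

The next theorem replaces the Frobenius norm by the spectral norm.

\begin{thm}\label{thm:spectral}
There are absolute constants $c_2,C_2>0$ such that the following holds. Let $W^*$ be $m$-incoherent, and suppose that
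\[
0<\tau\le\frac{c_2\,\mu}{\Lambda\,m^{9/2}},\qquad n\ge C_2\,m^{3/2}kD\log^4n .
\]
Then, with probability at least $1-\delta$, for every $W$ with $\|W-W^*\|_2\le2\tau$, we have $B(W)^\top B(W)\succeq cm^{-3/2}nI$ and
\begin{equation}\label{eq:spectral}
\frob{\AM(W)-W^*}\le\frac12\frob{W-W^*}.
\end{equation}
On the same event, if $\|W^0-W^*\|_2\le\tau$, then Algorithm~\ref{alg} with radius $\tau$ halves the Frobenius error at every step, and $W^t=W^*$ for all $t\ge C\log(n/\delta)$.
\end{thm}

\begin{proof}
We work on the events of Lemmas~\ref{lem:margin} and~\ref{lem:compare}. Let $K\ge8$ be an integer, to be chosen as a large absolute constant. Set $c_2=K^{-3/2}/2$ and $\eta=2\tau/\mu$. Then $\Lambda\eta\le K^{-3/2}m^{-9/2}\le1/(20m)$. The quantity $\gamma_n$ of Lemma~\ref{lem:compare} satisfies $\sqrt k\,\gamma_n\le C_2^{-1/2}m^{-3/4}$.

By Lemma~\ref{lem:stable}, $W$ is $2m$-incoherent. Lemma~\ref{lem:hermite} then gives $\Lt{g_{W,V}}\ge cm^{-3/4}\frob V$. In the sense of Lemma~\ref{lem:compare}, the function $g_{W,V}$ has size at most $\sqrt k\frob V$. For large $C_2$, that lemma yields
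\begin{equation}\label{eq:lower2}
\|g_{W,V}\|_n\ge cm^{-3/4}\frob V\qquad\text{for all }V .
\end{equation}

Let $U=W^*-W$. Lemma~\ref{lem:residual} with $J=Km^3$ gives a decomposition $r_W=g_{W,V_0}+r_0$, where $r_0$ has size at most $3\sqrt k\frob U$ and
\[
\frob{V_0}\le\eta\frob U,\qquad\Lt{r_0}\le CK^{-1/4}m^{-3/4}\frob U .
\]
By Lemma~\ref{lem:compare}, $\|r_0\|_n\le C(K^{-1/4}+C_2^{-1/2})m^{-3/4}\frob U$. The labels are the values of $g_{W,W^*+V_0}+r_0$, so \eqref{eq:lower2} implies
\[
\frob{\AM(W)-W^*}\le\frob{V_0}+Cm^{3/4}\|r_0\|_n\le C\big(K^{-1/4}+C_2^{-1/2}\big)\frob U .
\]
Taking $K$ and $C_2$ large proves \eqref{eq:spectral}.

If $\|W^0-W^*\|_2\le\tau$, then $W^*\in\mathcal K$. Projection onto $\mathcal K$ therefore does not increase the Frobenius distance to $W^*$. Every point of $\mathcal K$ is within spectral distance $2\tau$ of $W^*$, so \eqref{eq:spectral} applies at every step. The initial error is at most $\sqrt k\,\tau\le n\mu$, and exact recovery follows from Lemma~\ref{lem:margin} as before.
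\end{proof}

Both results are stable under label noise.

\begin{corollary}
Add independent $\mathcal N(0,\nu^2)$ noise to the labels. Assume the hypotheses of Theorem~\ref{thm:main}, or those of Theorem~\ref{thm:spectral} with $\lambda=cm^{-3/2}$. Put $\zeta=C\nu\sqrt{kD\log n/(\lambda n)}$, and in the first case assume also that $\zeta\le c_1\lambda\mu/2$. With probability at least $1-2\delta$,
\[
\frob{W^t-W^*}\le2^{-t}\frob{W^0-W^*}+2\zeta\qquad\text{for all }t .
\]
\end{corollary}

\begin{proof}
Given the inputs, $B(W)$ takes at most $(n+1)^{dk}$ values by Sauer's lemma, and each has rank at most $dk$. By a $\chi^2$ tail bound and a union bound, with probability at least $1-\delta$ the projection of the noise onto each column space has norm at most $C\nu\sqrt{kD\log n}$. The noise thus changes $\AM(W)$ by at most $\zeta$ throughout the basin. The iterates remain in the basin, and the claim follows by induction.
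\end{proof}

\subsection{Techniques for initialization}

\subsubsection*{Dense networks}
Any method that reaches the basin may be run on the same samples. One example is the tensor method of \cite{Zhong}. Its guarantee requires $d\cdot\mathrm{poly}(k,\kappa,\log d)$ samples, and we do not improve that cost.

\subsubsection*{Networks with skipped connections}
Here $k\le d$ and $W^*=I_S+R$. The matrix $I_S$ consists of $k$ known columns of the identity, and $R$ is unknown. No samples are needed for initialization.

\begin{corollary}\label{cor:resnet}
There is an absolute constant $c_0>0$ such that Algorithm~\ref{alg}, started at $W^0=I_S$, returns $W^*$ exactly after $O(\log(n/\delta))$ steps, with probability at least $1-\delta$, in each of the following cases:
\begin{enumerate}
\item[(i)] $\frob R\le c_0$, $\tau=\infty$ and $n\ge CkD$;
\item[(ii)] $\|R\|_2\le c_0$, $\tau=c_0$ and $n\ge CkD\log^4n$.
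\end{enumerate}
\end{corollary}

\begin{proof}
If $c_0\le1/40$, Lemma~\ref{lem:stable} with $Z=I_S$ shows that $W^*$ is $4$-incoherent, with $\mu\ge1/2$ and $\Lambda\le2$. Decrease $c_0$ if necessary, and apply Theorem~\ref{thm:main}(a) or Theorem~\ref{thm:spectral}.
\end{proof}

Case (ii) has the same form as the assumption in \cite{LY}, and it allows $\frob R$ to be as large as $c_0\sqrt k$.

\subsubsection*{Size of the basin}
For orthonormal teachers, the radii in both theorems are absolute constants. They cannot be increased to $1$.

\begin{prop}\label{prop:basin}
Let $2\le k\le d$, all $a_q=1$, and $W^*=[e_1\cdots e_k]$. There is a $W^0$ with $\frob{W^0-W^*}=\|W^0-W^*\|_2=1$ such that, for all data and all $\tau$, every iterate of Algorithm~\ref{alg} is at Frobenius distance at least $1$ from every column permutation of $W^*$.
\end{prop}

\begin{proof}
Obtain $W^0$ by replacing each of the first two columns of $W^*$ with $(e_1+e_2)/2$. Suppose that $w_1^t=w_2^t$. Swapping the first two columns then preserves the least-squares objective, the Frobenius norm and the set $\mathcal K$. The minimum-norm solution and the projection are unique, so $w_1^{t+1}=w_2^{t+1}$. Finally, $\|z-e_p\|^2+\|z-e_q\|^2\ge1$ for every $z$ and $p\ne q$.
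\end{proof}

This start has relative error $k^{-1/2}$, so it satisfies the hypothesis of \cite[Theorem~1]{JH} once $k\ge\delta_1^{-2}$. That paper does not specify how to choose among least-squares solutions. In this example the solutions form an unbounded set, and the minimum-norm choice never converges to the teacher.

\subsection{Sample complexity}

By \eqref{eq:sep} and a volume argument, $k\le(1+\sqrt{2m})^d$. For bounded $m$ we therefore have $\log k=O(d)$, and condition (a) of Theorem~\ref{thm:main} holds as soon as
\[
n\ge C(m)\,k\big(d+\log(1/\delta)\big).
\]
This covers teachers of bounded condition number and random teachers of polynomial width. Condition (b) gives $\widetilde O(\kappa^3dk)$ samples for general $\kappa$, and $\widetilde O(dk/\alpha^3)$ samples for $\alpha$-separated neurons. No method can go below $dk$, however good its initialization.

\begin{prop}\label{prop:samples}
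Let $n<dk$, and fix nonzero inputs and a measurable estimator. The teachers that it recovers exactly, up to permutation, form a Lebesgue null set.
\end{prop}

\begin{proof}
Up to a null set, $\R^{d\times k}$ is a finite union of open cones on which $B(W)$ is constant. Within one cone, the labels are constant along every line parallel to a fixed nonzero kernel vector of that matrix. Each such line contains at most $k!$ recovered teachers from the cone. Fubini's theorem completes the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

Locally, alternating minimization needs only a constant number of samples per parameter. Our results assume Gaussian inputs and known output signs, and for dense networks they assume a warm start. The logarithm-free bound has a constant exponential in $m$, and we do not know whether a polynomial one is possible. We also do not know whether clipping is necessary in Theorem~\ref{thm:spectral}. An unclipped step halves the Frobenius error, but it might concentrate that error in a few directions and leave the spectral ball. Random initialization and deeper networks are not covered by our analysis.

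\appendix
\section{Key Lemmas}\label{app}

We use the following standard facts.

\begin{enumerate}
\item[(F1)] \emph{Gaussian analysis} \cite{Janson}. Let $h_j$ be the orthonormal Hermite polynomials, and let $\Pi_j$ be the projection of $L^2(P)$ onto the Hermite space of degree $j$. There is a linear isometry $I_j$ from symmetric $j$-tensors onto this space, with $I_j(z^{\otimes j})=h_j(z^\top x)$ for unit $z$. A polynomial $G$ of degree at most $J$ satisfies $\|G\|_{L^4}\le3^{J/2}\Lt G$. A Lipschitz function $f$ satisfies $\operatorname{Var}f\le\E\|\nabla f\|^2$.

\item[(F2)] \emph{Nets} \cite{Ver}. The unit sphere has a $1/2$-net of at most $5^d$ points. Multiplying it by $2$ gives a set $\mathcal U$ of vectors of norm $2$ whose convex hull contains the unit ball.

\item[(F3)] \emph{Vapnik--Chervonenkis (VC) inequalities} \cite{Ver,BBL}. Let $s\ge1$. For a class of sets of VC dimension $v$, we have $\sup_A|P_nA-PA|\le C\sqrt{(v+s)/n}$ with probability at least $1-e^{-s}$. If the class has at most $\mathcal S$ traces on any $2n$ points, then with probability at least $1-e^{-s}$ all its sets satisfy
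\[
PA\le2P_nA+\beta\quad\text{and}\quad P_nA\le2PA+\beta,\qquad\text{where }\beta=C(\log\mathcal S+s)/n .
\]

\item[(F4)] \emph{Matrix Chernoff inequality} \cite{Tropp}. Let $Y_i$ be independent $N\times N$ matrices with $0\preceq Y_i\preceq RI$ and $\sum_i\E Y_i\succeq\ell I$. Then $\sum_iY_i\succeq(\ell/2)I$ with probability at least $1-Ne^{-\ell/(8R)}$.
\end{enumerate}

We also use the following consequence of Markov's inequality. If $Z\ge0$ and $\E(e^{Z(x)}-1)\le p$, then
\begin{equation}\label{eq:markov}
\Pr\Big[\sum_{i=1}^nZ(x_i)>np+s\Big]\le e^{-s}.
\end{equation}
Finally, $|t|=\sum_{j\text{ even}}b_jh_j(t)$ and $\sign(t)=\sum_{j\ge2\text{ even}}\sqrt j\,b_jh_{j-1}(t)$, where
\[
b_j^2=\frac2\pi\binom j{j/2}\frac{2^{-j}}{(j-1)^2}\asymp j^{-5/2}\qquad(j\ge2\text{ even}).
\]

\begin{lem}\label{lem:hermite}
Let $W$ be $m$-incoherent, let $V\ne0$, and put $g=g_{W,V}$. Then:
\begin{enumerate}
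\item[(i)] $\Lt g^2\ge cm^{-3/2}\frob V^2$;
\item[(ii)] $\Lt{\Pi_{>J}g}^2\le CJ^{-1/2}\frob V^2$ for every $J\ge4m+4$;
\item[(iii)] $P\big(|g|>cm^{-5/4}\frob V\big)\ge e^{-Cm}$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $a_qv_q=\alpha_q\hat w_q+\beta_qu_q$, with $u_q$ a unit vector orthogonal to $w_q$. Almost everywhere, $2g$ is a linear function plus
\[
\sum_q\big(\alpha_q|\hat w_q^\top x|+\beta_q\sign(\hat w_q^\top x)\,u_q^\top x\big).
\]
Hence $\Pi_jg=0$ for odd $j\ge3$. For even $j\ge2$,
\[
2\Pi_jg=b_j\sum_q\big(\alpha_qA_q+\sqrt j\,\beta_qT_q\big),\qquad A_q=h_j(\hat w_q^\top x),\quad T_q=h_{j-1}(\hat w_q^\top x)\,u_q^\top x .
\]
The pair $A_q,T_q$ is orthonormal. Also, $\sqrt j\,T_q$ is the derivative of $A_q$ as $\hat w_q$ rotates toward $u_q$. For $p\ne q$ and $\rho=\rho_{pq}$, differentiating $\E A_pA_q=\rho^j$ gives
\[
\E T_pA_q=\sqrt j\,\rho^{j-1}u_p^\top\hat w_q,\qquad
\E T_pT_q=\rho^{j-1}u_p^\top u_q+(j-1)\rho^{j-2}(u_p^\top\hat w_q)(u_q^\top\hat w_p).
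\]
Put $s=1-\rho^2$, so that $|u_p^\top\hat w_q|,|u_q^\top\hat w_p|\le\sqrt s$. The $(p,q)$ block of the Gram matrix of these $2k$ functions is entrywise dominated by
\[
|\rho|^{j-2}\begin{pmatrix}1&\sqrt{js}\\ \sqrt{js}&1+js\end{pmatrix},
\]
so its norm is at most $|\rho|^{j-2}(2+js)$. Since $|\rho|^{j/2}\le e^{-js/4}$, this is at most $4|\rho|^{j/2-2}$.

Now let $j\ge4m+4$. The norms of the off-diagonal blocks in any row sum to at most $4\sum_{q\ne p}|\rho_{pq}|^{2m}\le1/4$. The Gram matrix therefore has spectrum in $[3/4,5/4]$, and
\begin{equation}\label{eq:degree}
cj^{-5/2}\frob V^2\le\Lt{\Pi_jg}^2\le Cj^{-3/2}\frob V^2\qquad(j\ge4m+4\text{ even}).
\end{equation}
Summing over $j$ proves (i) and (ii).

For (iii), let $J=4m+4$ and $G=\Pi_{\le J}g$. By \eqref{eq:degree}, $\Lt G\ge cJ^{-5/4}\frob V$. Together with (ii), this gives $\Lt g\le CJ\Lt G$. Let $t=\Lt G/2$. H\"older's inequality gives
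\[
\Lt G^2=\E\,gG\le t\Lt G+\Lt g\,\|G\|_{L^4}\,P(|g|>t)^{1/4}.
\]
By (F1), $P(|g|>t)^{1/4}\ge cJ^{-1}3^{-J/2}$, which proves (iii).
\end{proof}

\begin{lem}\label{lem:lower}
Under the hypotheses of Theorem~\ref{thm:main}, with $C_1$ large enough, with probability at least $1-\delta/4$ we have $\|g_{W^*,V}\|_n\ge2\sqrt\lambda\,\frob V$ for all $V$.
\end{lem}

\begin{proof}
Write $g_{W^*,V}(x)=\phi(x)^\top\vecc V$, where $\phi(x)\in\R^{dk}$ and $\|\phi(x)\|^2\le k\|x\|^2$.

\emph{Case (a).} Each set $\{|g_{W^*,V}|>t\}$ is the preimage under $\phi$ of a union of two halfspaces. These sets have VC dimension $O(dk)$. Let $p_0=e^{-Cm}$ be the probability in Lemma~\ref{lem:hermite}(iii). For large $C_1$ we have $n\ge Cp_0^{-2}kD$. By (F3), with probability at least $1-\delta/4$, every set in that lemma has empirical measure at least $p_0/2$. Hence $\|g_{W^*,V}\|_n^2\ge cp_0m^{-5/2}\frob V^2\ge4\lambda\frob V^2$.

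\emph{Case (b).} Put $Y_i=\phi(x_i)\phi(x_i)^\top\one{\|x_i\|^2\le16D}$. We have
\[
\E\|x\|^2\one{\|x\|^2>16D}\le8e^{-2D}\,\E e^{\|x\|^2/4}=8e^{-2D}2^{d/2}\le8e^{-D}.
\]
So truncation lowers the second moment matrix by at most $8ke^{-D}I\preceq(8/n)I$. Lemma~\ref{lem:hermite}(i) then gives $\E Y_i\succeq8\lambda I$ for large $C_1$. Apply (F4) with $N=dk$, $R=16kD$ and $\ell=8\lambda n$.
\end{proof}

\begin{lem}\label{lem:pair}
Let $W^*$ be $m$-incoherent and $n\ge\max(m,2)$. With probability at least $1-\delta/4$, the functions in \eqref{eq:H} satisfy
\[
\|H_{q,\theta,u}\|_n^2\le C\Big(\theta+\frac Dn\Big),\qquad
\frac1n\sum_{i=1}^nH_{p,\theta,u}(x_i)H_{q,\theta',u'}(x_i)\le C\Big(\sqrt m\,\theta\theta'+\frac Dn\Big)
\]
for all $q$, all $p\ne q$, all $\theta,\theta'\in(0,1]$ and all unit vectors $u,u'$.
\end{lem}

\begin{proof}
The function $H_{q,\theta,u}(x)$ is nonnegative and convex in $u$. Both left-hand sides are therefore convex in each vector separately, and by (F2) it suffices to treat $u,u'\in\mathcal U$. They are also nondecreasing in $\theta$ and $\theta'$. We may thus round these up to the grid $\{2^{-l}:0\le l\le\lceil2\log_2n\rceil\}$. This replaces $\theta$ with at most $2\theta+n^{-2}$, and it changes only the constants because $m\le n$.

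Fix such parameters with $p\ne q$. Let $z$ be the projection of $x$ onto the span of $\hat w_p^*,\hat w_q^*,u,u'$, which has dimension at most $4$. Put $Z=H_{p,\theta,u}H_{q,\theta',u'}/64$. Then $Z\le\|z\|^2/4$, and $Z\ne0$ forces
\[
|\hat w_p^{*\top}z|\le4\theta\|z\|,\qquad|\hat w_q^{*\top}z|\le4\theta'\|z\| .
\]
Suppose also that $\|z\|\le R$, where $R\ge1$. The component of $z$ in the plane of $\hat w_p^*,\hat w_q^*$ then lies in a parallelogram of area $64\theta\theta'R^2/\sqrt{1-\rho_{pq}^2}$. By \eqref{eq:sep}, the set of all such $z$ has volume at most $C\sqrt m\,\theta\theta'R^4$. Integrating over the shells $R-1\le\|z\|\le R$ gives
\[
\E(e^Z-1)\le C\sqrt m\,\theta\theta'\sum_{R=1}^\infty R^4e^{-(R-1)^2/4}\le C\sqrt m\,\theta\theta' .
\]
For $Z=H_{q,\theta,u}^2/64$, the same argument in the span of $\hat w_q^*$ and $u$ gives volume at most $C\theta R^2$, and hence $\E(e^Z-1)\le C\theta$.

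There are at most $Ck^2n^225^d$ choices of parameters. The lemma follows from \eqref{eq:markov} with $s=CD$ and a union bound.
\end{proof}

\begin{lem}\label{lem:margin}
Let $n\ge kD$. With probability at least $1-\delta/4$, we have $B(W)=B(W^*)$ whenever $\frob{W-W^*}\le\mu\delta/(32n^2)$.
\end{lem}

\begin{proof}
With probability at least $1-\delta/8$, all $|\hat w_q^{*\top}x_i|$ exceed $\delta/(8nk)$. With probability at least $1-n2^{d/2}e^{-4D}\ge1-\delta/8$, all $\|x_i\|$ are at most $4\sqrt D\le4n/k$. On both events, $|(w_q-w_q^*)^\top x_i|<|w_q^{*\top}x_i|$ for all $i$ and $q$.
\end{proof}

\begin{lem}\label{lem:stable}
Let $Z$ be $m$-incoherent, and suppose that $\|W-Z\|_2\le\eta\,\mu(Z)$ with $\eta\le1/(20m\Lambda(Z))$. Then $\mu(W)\ge\mu(Z)/2$, $\Lambda(W)\le2\Lambda(Z)$, and $W$ is $2m$-incoherent.
\end{lem}

\begin{proof}
The first claim is immediate. Write $\hat W=(\hat Z+E)S$, where $\|E\|_2\le\eta$ and $S$ is diagonal with $\|S-I\|_2\le2\eta$. Then $\|\hat W-\hat Z\|_2\le4\eta\Lambda(Z)$, which gives the second claim. Also $\|\hat w_p-\hat z_p\|\le2\eta$, so
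\[
\|\hat W^\top\hat w_p-\hat Z^\top\hat z_p\|\le6\eta\Lambda(Z)\le\frac{\log2}{2m}\le2^{-1/m}-4^{-1/m}.
\]
The $\ell_m$ norm is at most the Euclidean norm. Hence the vector $(\hat w_p^\top\hat w_q)_{q\ne p}$ has $\ell_m$ norm at most $2^{-1/m}$. It follows that $\sum_{q\ne p}|\hat w_p^\top\hat w_q|^{2m}\le(1/2)^2$.
\end{proof}

We say that a function $f$ has \emph{size at most $A$} if
\[
f(x)=A\int\one{w^\top x\ge0}\,v^\top x\;d\omega(w,v)\qquad\text{for all }x,
\]
for some probability measure $\omega$ on pairs $(w,v)$ with $\|v\|\le1$. Size is subadditive, and $g_{W,V}$ has size at most $\sum_q\|v_q\|\le\sqrt k\frob V$.

\begin{lem}\label{lem:compare}
Let $n\ge3$ and $\gamma_n=\sqrt{D/n}\,\log^2n$. With probability at least $1-\delta/2$, for every $A$ and every $f$ of size at most $A$,
\[
\|f\|_n\le C\big(\Lt f+A\gamma_n\big),\qquad\Lt f\le C\big(\|f\|_n+A\gamma_n\big).
\]
\end{lem}

\begin{proof}
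By scaling we may take $A=1$.

\emph{Truncation.} Let $L^2=32\log n$ and $Y_v(x)=(|v^\top x|-L)_+$. For $\|v\|\le2$ and a standard normal variable $\xi$,
\[
\E(e^{Y_v^2/16}-1)\le\E\,e^{\xi^2/4}\one{|\xi|>L/2}\le e^{-L^2/32}\,\E e^{3\xi^2/8}=2/n .
\]
In particular, $\Lt{Y_v}^2\le32/n$. The quantity $\|Y_v\|_n^2$ is convex in $v$. So (F2) and \eqref{eq:markov} give $\sup_{\|v\|\le1}\|Y_v\|_n^2\le CD/n$ with probability at least $1-\delta/4$.

In the integral defining $f$, truncate $v^\top x$ to $[-L,L]$, and call the result $LF$. Then $|F|\le1$. By Minkowski's inequality, $f-LF$ has norm at most $C\sqrt{D/n}$ in both $L^2(P)$ and $L^2(P_n)$.

\emph{Sampling.} Draw $(w,v)$ from $\omega$, draw $s$ uniformly from $[0,L]$, and set
\[
\psi(x)=\one{w^\top x\ge0}\big(\one{v^\top x>s}-\one{v^\top x<-s}\big).
\]
Then $\E_\psi\psi(x)=F(x)$. Let $t\in[n^{-1/2},1]$ be a power of $2$, and let $\bar\psi$ be the average of $N=\lceil2t^{-2}\log n\rceil$ independent copies of $\psi$. Hoeffding's inequality gives
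\begin{equation}\label{eq:hoeff}
\Pr\nolimits_{\psi}\big[|\bar\psi(x)-F(x)|\ge t\big]\le2/n\qquad\text{for every }x .
\end{equation}
Each $\bar\psi$ is determined by $3N$ affine halfspaces. The class of all possible sets $\{|\bar\psi|>2t\}$, over all $f$, thus has at most $(2n+1)^{3(d+1)N}$ traces on $2n$ points. With probability at least $1-\delta/4$, the second part of (F3) holds for all these $t$ simultaneously, with $\beta_t=CD\log^2n/(nt^2)$.

Let $(Q,Q')$ be either $(P,P_n)$ or $(P_n,P)$. Using \eqref{eq:hoeff} twice,
\begin{align*}
Q(|F|>3t)&\le\E_\psi Q(|\bar\psi|>2t)+2/n\\
&\le2\,\E_\psi Q'(|\bar\psi|>2t)+\beta_t+2/n\;\le\;2Q'(|F|>t)+\beta_t+6/n .
\end{align*}

\emph{Summation.} With $t$ ranging over the $O(\log n)$ values above, we have pointwise
\[
F^2\le\frac Cn+C\sum_tt^2\one{|F|>3t},\qquad\sum_tt^2\one{|F|>t}\le\frac43F^2 .
\]
Therefore $\int F^2\,dQ\le C\int F^2\,dQ'+CD\log^3n/n$. Multiplying by $L^2$ and adding the truncation error proves both inequalities.
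\end{proof}

\begin{lem}\label{lem:residual}
Let $W^*$ be $m$-incoherent. Suppose that $U=W^*-W$ satisfies $\|U\|_2\le\eta\mu$, where $\eta\le1/(20m\Lambda)$. Then there is a $V_0$ with $\frob{V_0}\le\eta\frob U$ such that $r_0=r_W-g_{W,V_0}$ has size at most $3\sqrt k\frob U$ and
\[
\Lt{r_0}\le C\big(J^{-1/4}+J^{5/4}\Lambda\eta\big)\frob U\qquad\text{for every integer }J\ge8m+4 .
\]
\end{lem}

\begin{proof}
Put $W_t=W+tU$ for $t\in[0,1]$. By Lemma~\ref{lem:stable}, each $W_t$ is $2m$-incoherent, with $\mu(W_t)\ge\mu/2$ and $\Lambda(W_t)\le2\Lambda$. At every $x$,
\begin{equation}\label{eq:path}
r_W=f_{W+U}-f_W-g_{W,U}=\int_0^1\big(g_{W_t,U}-g_{W,U}\big)\,dt .
\end{equation}
So $r_W$ has size at most $2\sqrt k\frob U$. By \eqref{eq:r}, it is an even function almost everywhere, and its Hermite components of odd degree vanish.

\emph{High degrees.} Lemma~\ref{lem:hermite}(ii) and \eqref{eq:path} give $\Lt{\Pi_{>J}r_W}\le CJ^{-1/4}\frob U$.

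\emph{Low degrees.} Let $j\ge2$ be even and put $F_j(z)=z^{\otimes j}/\|z\|^{j-1}$. Then $\Pi_j\sigma(z^\top x)=\frac{b_j}2I_j(F_j(z))$. By \eqref{eq:path}, $r_W$ is a first-order Taylor remainder, so
\[
\Pi_jr_W=\frac{b_j}2\int_0^1(1-t)\,I_j\Big(\sum_qa_q\nabla^2F_j(w_q+tu_q)[u_q,u_q]\Big)dt .
\]
The map $F_j$ is homogeneous of degree one. Its Hessian at $z$ therefore depends only on the component $u^\perp$ of $u$ orthogonal to $z$. Differentiating $F_j(z+su^\perp)$ twice in $s$ gives
\[
\nabla^2F_j(z)[u,u]=\frac{j-1}{\|z\|}\Big(j\operatorname{Sym}\big(u^\perp\otimes u^\perp\otimes\hat z^{\otimes(j-2)}\big)-\|u^\perp\|^2\hat z^{\otimes j}\Big),
\]
where the symmetrization $\operatorname{Sym}$ is a contraction.

Fix $t$ and put $z_q=w_q+tu_q$. The matrix with columns $u_q^\perp$ is $U-\hat W_t\operatorname{diag}(u_q^\top\hat z_q)$, and its spectral norm is at most $3\Lambda\eta\mu$. For any vectors $p_q$ and tensors $T_q$,
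\[
\Big\|\sum_qp_q\otimes T_q\Big\|\le\big\|[p_1\cdots p_k]\big\|_2\Big(\sum_q\|T_q\|^2\Big)^{1/2}.
\]
Apply this with $p_q=u_q^\perp$ to the first term of the Hessian, and with $p_q=\hat z_q$ to the second. Since $\|z_q\|\ge\mu/2$ and $\|u_q\|\le\eta\mu$, we obtain
\[
\Big\|\sum_qa_q\nabla^2F_j(z_q)[u_q,u_q]\Big\|\le(6j^2+4j)\Lambda\eta\frob U .
\]
Thus $\Lt{\Pi_jr_W}\le Cj^{3/4}\Lambda\eta\frob U$. Summing the squares over $j\le J$ and adding the high degrees gives
\begin{equation}\label{eq:var}
\Lt{r_W-\E r_W}\le C\big(J^{-1/4}+J^{5/4}\Lambda\eta\big)\frob U .
\end{equation}

\emph{The mean.} We have $\E\sigma(z^\top x)=\|z\|/\sqrt{2\pi}$, and the Hessian of $\|z\|$ has norm at most $1/\|z\|$. Taylor's formula gives
\[
\sqrt{2\pi}\,|\E r_W|\le\frob U^2/\mu\le\sqrt k\,\eta\frob U .
\]
Put $\gamma=\sqrt{2\pi}\,\E r_W/k$, and let $V_0$ have columns $\gamma a_q\hat w_q$. Then $\frob{V_0}=|\gamma|\sqrt k\le\eta\frob U$, which also gives the bound on the size of $r_0$.

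The function $g_{W,V_0}=\gamma\sum_q\sigma(\hat w_q^\top x)$ has the same mean as $r_W$. Its gradient has norm at most $2\Lambda|\gamma|\sqrt k$. By (F1), its standard deviation is at most $2\Lambda\eta\frob U$. Together with \eqref{eq:var}, this proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBL} S.~Boucheron, O.~Bousquet and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9, 2005.

\bibitem{DDWZ} I.~Diakonikolas, J.~Diakonikolas, P.~Wang and N.~Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.

\bibitem{GPGR} A.~Ghosh, A.~Pananjady, A.~Guntuboyina and K.~Ramchandran. Max-affine regression: provable, tractable, and near-optimal statistical estimation. arXiv:1906.09255, 2019.

\bibitem{GR} A.~Ghosh and K.~Ramchandran. Alternating minimization converges super-linearly for mixed linear regression. arXiv:2004.10914, 2020.

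\bibitem{GT} P.~Grohs and M.~Tr\"odler. Full rank and stable sampling of $\tanh$ networks. arXiv:2611.25867, 2026.

\bibitem{JH} G.~Jagatap and C.~Hegde. Learning ReLU networks via alternating minimization. arXiv:1806.07863, 2018.

\bibitem{Janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{KM} V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{International Mathematics Research Notices}, 2015.

\bibitem{LY} Y.~Li and Y.~Yuan. Convergence analysis of two-layer neural networks with ReLU activation. arXiv:1705.09886, 2017.

\bibitem{RV} M.~Rudelson and R.~Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Communications on Pure and Applied Mathematics}, 61, 2008.

\bibitem{SFBL} R.~Schapire, Y.~Freund, P.~Bartlett and W.~S.~Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. \emph{Annals of Statistics}, 26, 1998.

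\bibitem{Sol} M.~Soltanolkotabi. Learning ReLUs via gradient descent. arXiv:1705.04591, 2017.

\bibitem{SST} N.~Srebro, K.~Sridharan and A.~Tewari. Smoothness, low noise and fast rates. In \emph{NeurIPS}, 2010.

\bibitem{Tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.

\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{WHCP} Y.~Wang, Y.~Hua, E.~Cand\`es and M.~Pilanci. Overparameterized ReLU neural networks learn the simplest models: neural isometry and exact recovery. arXiv:2209.15265, 2022.

\bibitem{ZYWG} X.~Zhang, Y.~Yu, L.~Wang and Q.~Gu. Learning one-hidden-layer ReLU networks via gradient descent. arXiv:1806.07808, 2018.

\bibitem{Zheng} Z.~Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.

\bibitem{Zhong} K.~Zhong, Z.~Song, P.~Jain, P.~Bartlett and I.~Dhillon. Recovery guarantees for one-hidden-layer neural networks. In \emph{ICML}, 2017.

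\bibitem{ZGJ} M.~Zhou, R.~Ge and C.~Jin. A local convergence theory for mildly over-parameterized two-layer neural network. arXiv:2102.02410, 2021.

\end{thebibliography}

\end{document}
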